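# WHAT SEMIGROUP TRANSPORT FLOW LEARNS FROM A SINGLE CRYSTAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semigroup Riemannian Transport Flow (SRTF) trains a velocity that is affine in the step length against two of its own half-steps. Its theory describes the population fixed point to leading order for short steps. We ask what that fixed point is when the data are one crystal with Gaussian displacements of size $\sigma$, and whether a single step reproduces the crystal. For every crystal with at least two atoms there is a threshold at training horizons of order $\sigma^2$. Below it the fixed point is unique and continuous. Above it **no continuous fixed point exists**, although the exact flow map is smooth. For small $\sigma$, SRTF's default horizon law lies above the threshold. We then compute the coefficient that short horizons identify. At the prior it carries exactly the information in the axial diffraction intensities $(h00)$, $(0k0)$, $(00l)$. For point atoms the whole Taylor series is a scalar multiple of this one coefficient. As $\sigma\to0$, one step of any continuous fixed point therefore matches the crystal at most a constant times as often as randomly placed atoms do. For atoms of distinct species, that constant is at most one.

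## 1 INTRODUCTION

A few-step generator must approximate $u_\star(f,t-\tau,t)$, the average of the flow-matching velocity $v_\star$ along a trajectory over a horizon $\tau$. SRTF (Anonymous, 2027) uses the ansatz

$$w(f,t-\tau,t)=a(f,t)+\tau\, b(f,t).$$

It fits $a$ by flow matching and regresses each jump on two gradient-free half-jumps. To leading order in $\tau$, consistency forces $b$ to equal $b_\star=-\frac12\mathrm D_tv_\star$, where $\mathrm D_t=\partial_t+v_\star\cdot\nabla$.

Training and sampling, however, use horizons of order one. An ablation in that paper suggests that the difference matters. Restricting training to $\tau\le0.05\,t$ gives the best alignment with the predicted coefficient, yet loses 43 points of one-step match rate.

We examine this gap in the simplest case, with one crystal, unlimited data and unlimited capacity. *Does the objective have a fixed point that a continuous network could represent, and does one step of it produce the crystal?* The answer is a dichotomy:

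> Long training horizons admit no continuous fixed point. Short ones identify a coefficient that does not know which $x$, $y$ and $z$ coordinates belong to the same atom.

**Contributions.** **(1)** A threshold for the existence of continuous fixed points, sharp up to constants, for every crystal (Theorem 1). **(2)** An exact correspondence between Taylor coefficients of the transport and crystallographic structure invariants, with a closed form to all orders for point atoms (Theorems 2 and 3). **(3)** A chance-level bound on one-step generation, however the horizon scale is chosen (Theorem 4).

## 2 RELATED WORK

**Bootstrapped flow maps.** Shortcut models (Frans et al., 2025) and Riemannian MeanFlow (Woo et al., 2026) allow arbitrary dependence on the horizon. Shen et al. (2026) and Nath et al. (2026) study stationarity and convergence of stop-gradient training in function classes that contain the true flow map. Tsimpos et al. (2026) give obstructions to exactly straight flows. In reinforcement learning, a projected bootstrap is known to be able to lack fixed points (de Farias & Van Roy, 2000). The $\tanh$ profile between two modes, which our proof uses, is familiar from diffusion models (Raya & Ambrogioni, 2023).

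**Structure invariants.** Diffraction intensities encode interatomic differences (Patterson, 1934), and higher correlations can determine a structure (Grünbaum & Moore, 1995; Agulnick & Busick-Warner, 2026). In multi-reference alignment, expansions at high Gaussian noise reveal invariants one degree at a time (Bandeira et al., 2020). Theorem 2 follows that idea, but the torus bridge produces a different grading, tied to the cell axes.

**Positioning.** The closest result is Proposition 1(iii) of Anonymous (2027), a short-horizon expansion of the residual. We confirm its prediction for actual fixed points, determine when continuous ones exist, and compute what they generate.

## 3 THE FIXED POINT ON A SINGLE CRYSTAL

**Setting.** Fix the lattice and composition, and let $\mathbb T=\mathbb R/\mathbb Z$. A crystal is $X=(x_1,\dots,x_n)\in(\mathbb T^3)^n$ with $n\ge2$ and a species attached to each atom. The data are

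$$f_{0,j}=x_{\pi(j)}+c+\sigma\epsilon_j \pmod 1 .$$

Here $\pi$ is a uniform species-preserving permutation, $c$ is uniform on $\mathbb T^3$, and the $\epsilon_j$ are standard Gaussian, all independent. Unless stated otherwise $0<\sigma\le1$, so $f_0$ has a smooth positive density $q$.

SRTF uses the uniform prior and geodesic bridge of Miller et al. (2024). Thus $f_t=f_0+tU$, with $U$ uniform on $Q=[-\frac12,\frac12]^{3n}$ and independent of $f_0$. Let $P$ subtract the mean over atoms on each axis. Then

$$v_\star=\frac{J_t}{p_t},\qquad p_t(f)=\int_Qq(f-tu)\,du,\qquad J_t(f)=\int_QPu\,q(f-tu)\,du. \tag{1}$$

This field is smooth, and the exact jump $f-u_\star(f,0,1)$ carries the prior to $q$ (Appendix D).

### 3.1 When a continuous fixed point exists

With probability $\frac12$, training draws $\tau=\rho ht$ with $\rho$ uniform on $[0,1]$. Otherwise it uses only the local loss. The **horizon scale** is $h\in(0,1]$, and SRTF's default is $h=1$. Its loss weights $\lambda_{\rm loc}=2-t$ and $\lambda_{\rm hor}=1+t$ enter through

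$$\mu(t)=\frac{\lambda_{\rm hor}}{2\lambda_{\rm loc}}\in[\tfrac14,1].$$

We describe a field by the pair $y=(a,\bar w)$, where $\bar w=a+ht\,b$ is the velocity of the longest training jump. The two half-steps from $(f,t)$ are

$$\begin{aligned}
w_1&=(1-\tfrac\rho2)\,a(f,t)+\tfrac\rho2\,\bar w(f,t), & (\hat f,\hat t)&=(f-\tfrac\tau2w_1,\ t-\tfrac\tau2),\\
w_2&=(1-\theta)\,a(\hat f,\hat t)+\theta\,\bar w(\hat f,\hat t), & \theta&=\rho/(2-h\rho)\in[0,1].
\end{aligned}$$

We call the points $(\hat f,\hat t)$ the *intermediate states* of $(f,t)$. Up to a positive factor and an additive constant, the population loss at $(f,t)$ is

$$|a-v_\star|^2+\mu\int_0^1|R|^2d\rho,\qquad R=a+\tau b-\tfrac12(w_1+w_2).$$

With $w_1,w_2$ frozen, stationarity in $b$ and $a$ gives $\int\rho R=0$ and $a-v_\star+\mu\int R=0$. Substituting $R=\frac12a+\frac34\rho(\bar w-a)-\frac12w_2$ turns these into

$$a=\frac{8v_\star+\mu\int_0^1(4-6\rho)\,w_2\,d\rho}{8+\mu},\qquad \bar w=\int_0^12\rho\,w_2\,d\rho. \tag{2}$$

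Write (2) as $y=\mathcal Ty$, and put $\|(a,\bar w)\|=\max(2|a|,|\bar w|)$. The **defect** of a bounded Borel pair on $\mathbb T^{3n}\times(0,1]$ is $\sup\|y-\mathcal Ty\|$. A **fixed point** is such a pair with zero defect. For bounded continuous pairs this is exactly population stationarity, because the training states have positive density.

**Theorem 1 (Horizon threshold).** *For every crystal $X$ there are $c_X,C_X,\varepsilon_X>0$ such that the following hold for all $\sigma,h\in(0,1]$.*

***(i)*** *If $h\le c_X\sigma^2$, there is exactly one fixed point, and it is continuous.*

***(ii)*** *If $h\ge C_X\sigma^2$, every bounded continuous pair has defect at least $\varepsilon_X$. In particular, no fixed point is continuous.*

The obstruction is a feedback loop. The same $b$ steers the first half-step and is fitted to its outcome. Near the watershed between two periodic or relabelled copies of the crystal, a choice of either side confirms itself. The solutions of (2) then form an S-shaped curve, which no continuous field can follow.

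For short horizons, identification holds even without continuity.

**Proposition 1 (Local identification).** *Suppose $v_\star$ has $C^2$ norm at most $M$ on the states within distance $r$ of $(f,1)$. There are $h_0,C>0$, depending only on $n,r,M$, such that for $h\le h_0$ every fixed point satisfies*

$$|a(f,1)-v_\star(f,1)|+|b(f,1)-b_\star(f,1)|\le Ch.$$

### 3.2 What the identified coefficient knows

Expand the exact transport at the prior:

$$u_\star(f,1-\tau,1)\sim c_0(f)+\tau c_1(f)+\tau^2c_2(f)+\cdots,\qquad c_1=b_\star(\cdot,1).$$

For a species $\nu$ and $k\in\mathbb Z^3$, the structure factor is $F_\nu(k)=\sum_{j\text{ of species }\nu}e^{2\pi ik\cdot x_j}$. A *structure invariant* is a product $F_{\nu_1}(k_1)\cdots F_{\nu_N}(k_N)$ with $\sum k_i=0$. Its **weight** is the total number of nonzero entries in $k_1,\dots,k_N$.

**Theorem 2 (Coefficients are structure invariants).** *Fix the composition and $\sigma$.*

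***(i)*** *Two crystals have the same fields $c_0,\dots,c_m$ if and only if they have the same structure invariants of weight at most $m+1$.*

***(ii)*** *We have $c_0=0$. The field $c_1$ determines, and is determined by, the partial intensities $F_\nu(k)\overline{F_{\nu'}(k)}$ with $k$ on a coordinate axis.*

***(iii)*** *Permuting the coordinates along one axis among atoms of one species changes neither $c_1$ nor $c_2$.*

***(iv)*** *If the first-axis differences $x^1_j-x^1_{j'}$, $j\ne j'$, are distinct, then $c_1,c_2,c_3$ determine $X$ up to translation and relabelling.*

A generic elemental crystal thus belongs to a family of $(n!)^2$ different crystals with the same $b_\star(\cdot,1)$. The cubic term is the first to separate them. Likewise, $b_\star(\cdot,1)$ cannot distinguish cubic perovskite $\mathrm{ABO_3}$ from a structure with an oxygen atom on the B site.

For point atoms, higher orders stop helping. Call $f$ **regular** if, for every $\pi$ and every axis $\alpha$, the $n$ points $\eta_j=f^\alpha_j-x^\alpha_{\pi(j)}\in\mathbb T$ are distinct. Almost every $f$ is regular. With $\{\cdot\}$ denoting the fractional part, define

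$$B^\alpha_j(f)=\mathbb E_\pi\sum_{j'\ne j}\Big(\{\eta_j-\eta_{j'}\}-\tfrac12\Big). \tag{3}$$

This is a pair force, obtained by convolving a sawtooth with the Patterson function projected on axis $\alpha$.

**Theorem 3 (Collapse of the expansion).** *Let $\sigma=0$ and let $f$ be regular. Then $b_\star(f,1)=-\frac12B(f)$, and for all sufficiently small $\tau>0$,*

$$u_\star(f,1-\tau,1)=\gamma_n(\tau)\,b_\star(f,1),\qquad \gamma_n(\tau)=\frac{2}{n\tau}\left[\Big(\frac{(1-\tau)^n}{1-n\tau}\Big)^{1/(n-1)}-1\right].$$

The profile $\gamma_n$ does not depend on the crystal. Its Taylor series has radius of convergence $1/n$, whereas one-step sampling uses $\tau=1$.

### 3.3 One-step sampling

The one-step sampler returns $f-a(f,1)-b(f,1)$ for uniform $f$. Let $\mathrm{MR}_\delta$ be the probability that, after a translation and a species-preserving relabelling, the output is within $\delta$ of $X$ in every coordinate. Let $\mathrm{MR}^{\rm chance}_\delta=O(\delta^{3n-3})$ be the same probability for uniformly placed atoms. For the exact jump, $\mathrm{MR}_\delta\to1$ as $\sigma\to0$.

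**Theorem 4 (Chance-level generation).** *Fix $X$ and $0<\delta<\frac14$, and take any sequence of fixed points with $\sigma\to0$. Assume either that they are continuous, with arbitrary horizon scales, or that $h\to0$. Then*

$$\limsup\mathrm{MR}_\delta\le C_n\,\mathrm{MR}^{\rm chance}_\delta,$$

*where $C_n$ depends only on $n$. If all species are distinct, one may take*

$$C_n=\left(\frac{n!}{(1+n/2)^{n-1}}\right)^3\le1 .$$

## 4 CONCLUSION

On a sharply defined crystal, no horizon scale gives SRTF a continuous fixed point that generates the crystal in one step. Short horizons recover $b_\star$, which at the prior records only three one-dimensional diffraction patterns. This is consistent with the short-horizon ablation of Anonymous (2027), and it suggests that one-step accuracy comes from the trained head's departure from $b_\star$.

These results concern population equations and do not bound the accuracy of networks trained at $h=1$. The obstruction we exhibit lies at states of very low density, so it does not preclude a small mean-square defect. We also leave open whether discontinuous fixed points exist above the threshold.

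## APPENDIX ROADMAP

Appendix A gives two estimates for (2). Appendices B and C treat short and long horizons. Appendices D, E and F prove Theorems 2, 3 and 4.

## A ESTIMATES FOR THE FIXED-POINT EQUATION

For a pair-valued function $\psi=(\psi_1,\psi_2)$ of $\rho$, put $w_\psi=(1-\theta)\psi_1+\theta\psi_2$ and

$$\mathcal K[\psi]=\Big(\frac{\mu}{8+\mu}\int_0^1(4-6\rho)\,w_\psi\,d\rho,\ \int_0^12\rho\,w_\psi\,d\rho\Big).$$

Then $\mathcal Ty=(\frac{8}{8+\mu}v_\star,0)+\mathcal K[y(\hat f,\hat t)]$. Both kernels $4-6\rho$ and $2\rho$ integrate to one. Moreover,

$$\int_0^1|4-6\rho|\,d\rho=\tfrac53,\qquad \bar\theta:=\int_0^12\rho\,\theta\,d\rho\le8\ln2-5<0.55 .$$

**Lemma 1.** ***(i)*** $\|\mathcal K[\psi]\|\le\frac45\sup\|\psi\|$.

***(ii)*** *Let $y$ have defect $\varepsilon$, and let $\omega$ be a vector with $|\omega\cdot v_\star|\le G$ everywhere. Then at all times $t\le t_1$,*

$$|\omega\cdot a|,\ |\omega\cdot\bar w|\ \le\ \frac{G}{1-5\mu(t_1)/24}+O(|\omega|\varepsilon).$$

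*Proof.* (i) If $\sup\|\psi\|=1$, the two components contribute at most $2\cdot\frac19\cdot\frac53$ and $\frac12(1+\bar\theta)$ to the norm. Both are below $\frac45$.

(ii) Let $S_a$ and $S_w$ be the suprema of the two quantities over $t\le t_1$. By (2), $S_w\le(1-\bar\theta)S_a+\bar\theta S_w+|\omega|\varepsilon$, so $S_w\le S_a+3|\omega|\varepsilon$. Since $\mu$ is increasing, (2) also gives $S_a\le G+\frac{5\mu(t_1)}{24}\max(S_a,S_w)+|\omega|\varepsilon$. Combining the two proves the claim. □

Every coordinate of $v_\star$ lies in $[-1,1]$. Hence pairs of defect at most one are bounded by a constant depending only on $n$.

## B SHORT HORIZONS

**Proof of Theorem 1(i).** For $|u|\le\frac12$ and $\sigma\le1$, the wrapped Gaussian has logarithmic derivative $-\sigma^{-2}\,\mathbb E[u+m]$. Here $m\in\mathbb Z$ has weight at most $e^{-((u+m)^2-u^2)/2}$ relative to $m=0$, so the expectation is bounded. Taking products and mixtures gives $|\nabla\log q|=O(\sigma^{-2})$.

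By (1), $\nabla v_\star$ is the conditional covariance of $PU$ and $\nabla\log q(f-tU)$. So $v_\star$ is $\Lambda$-Lipschitz in $f$ for some $\Lambda=O(\sigma^{-2})$.

Let $h\le1/(80\Lambda)$. Consider the complete metric space of bounded continuous pairs that are $20\Lambda$-Lipschitz in $f$. For $y$ in this space, $\hat f$ is $\frac98$-Lipschitz in $f$. Thus $\mathcal Ty$ is bounded and continuous, with Lipschitz constant at most $2\Lambda+\frac45\cdot\frac98\cdot20\Lambda=20\Lambda$.

For such $y$ and *any* bounded Borel $y'$, the intermediate states differ by at most $\frac h2\sup\|y-y'\|$. Therefore

$$\sup\|\mathcal Ty-\mathcal Ty'\|\le\tfrac45(1+10h\Lambda)\sup\|y-y'\|\le\tfrac9{10}\sup\|y-y'\|.$$

Banach's theorem gives a continuous fixed point, and the same inequality excludes every other fixed point. □

**Proof of Proposition 1.** Put $y_\star=(v_\star,v_\star+ht\,b_\star)$, which is Lipschitz near $(f,1)$. For this pair, Taylor's formula gives

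$$w_2=v_\star-\tfrac\tau2\mathrm D_tv_\star+\tfrac\tau2b_\star+O(h^2)=v_\star+\tfrac32\rho ht\,b_\star+O(h^2).$$

Since $\int(4-6\rho)\rho\,d\rho=0$ and $\int3\rho^2d\rho=1$, we get $\mathcal Ty_\star=y_\star+O(h^2)$.

Let $y$ be a fixed point and put $\Delta=\|y-y_\star\|$. At a given state, the intermediate states of $y$ and $y_\star$ differ by at most $h\Delta/2$. Within distance $r/2$ of $(f,1)$, Lemma 1(i) therefore gives

$$\Delta\le\tfrac45\sup_\rho\Delta(\hat f,\hat t)+O(h)\,\Delta+O(h^2).$$

For small $h$ this implies $\Delta\le\frac9{10}\sup_\rho\Delta(\hat f,\hat t)+O(h^2)$. Intermediate states lie within $O(h)$ of their starting state, so we may iterate a number of times proportional to $r/h$. As $\Delta$ is bounded on the neighbourhood, $\Delta(f,1)=O(h^2)$. Finally, $b(f,1)=(\bar w-a)/h$. □

## C LONG HORIZONS

**Proof of Theorem 1(ii).** If the claim fails, there is a sequence of bounded continuous pairs with $h/\sigma^2\to\infty$ and defect tending to zero. All limits below are along this sequence. Put

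$$L=(h/\sigma^2)^{1/4},\qquad t_\circ=L^{-3}.$$

Then $ht_\circ=L\sigma^2$, $\sigma^2\le L^{-4}$ and $t_\circ/\sigma^2\ge L$. Also $\mu\to\frac14$ uniformly on $t\le t_\circ$.

*Step 1 (the watershed).* Lift to $\mathbb R^{3n}$. Integrating out the translation $c$ gives

$$q(f)\propto\sum_{o\in\mathcal O}e^{-|Pf-o|^2/2\sigma^2}.$$

Here $\mathcal O$ is the orbit of $PX$ under relabellings and translations by the lattice $P\mathbb Z^{3n}$. All its points carry equal weight because they form a single orbit.

Choose a closest pair $f_*\pm\omega$ in $\mathcal O$. By the parallelogram law, every other point is at distance at least $\sqrt3|\omega|$ from $f_*$. Hence, uniformly for $\zeta$ in a small fixed ball,

$$q(f_*+\zeta)=(1+o(1))\,C_\sigma\, e^{-|P\zeta|^2/2\sigma^2}\cosh(\omega\cdot\zeta/\sigma^2).$$

Write $f=f_*+\sigma^2Z$, $\xi=\omega\cdot Z$ and $G=\frac12\|\omega\|_1$. Let $V,A,W,W_1,W_2$ be the images of $v_\star,a,\bar w,w_1,w_2$ under $z\mapsto-\omega\cdot z/G$. Since $P\omega=\omega$, we have $|V|\le1$ everywhere.

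Let $\Omega_0$ be the set of states with $|Z|\le L^2$ and $t_\circ/\sqrt L\le t\le t_\circ$. On it, $T:=t/\sigma^2\to\infty$, $\sigma^2|Z|\to0$ and $t|Z|\to0$ uniformly. Substitute $\zeta=\sigma^2Z-tu$ above. The conditional density of $U$ given $f_t=f$ is then proportional to

$$(1+o(1))\,e^{-Tt|Pu|^2/2}\big(e^{\xi}e^{-T\omega\cdot u}+e^{-\xi}e^{T\omega\cdot u}\big).$$

By the symmetry $u\mapsto-u$, the two terms have masses in the ratio $e^\xi:e^{-\xi}$, up to the factor $1+o(1)$. Since $T\to\infty$ and $t\to0$, they concentrate where $\omega\cdot u$ approaches $-G$ and $G$, respectively. Thus

$$V=\tanh\xi+o(1)\quad\text{uniformly on }\Omega_0. \tag{4}$$

*Step 2 (the field on either side).* For a constant $C_0$, intermediate states move $Z$ by at most $C_0L$, and they have $\hat t\ge t/2$. For $j\le N=\lfloor\frac12\log_2L\rfloor$, define

$$\Omega_j=\{|Z|\le L^2-jC_0L,\ \ 2^jt_\circ/\sqrt L\le t\le t_\circ\},\qquad \Omega_j^\pm=\Omega_j\cap\{\pm\xi\ge\sqrt L\}.$$

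The intermediate states of $\Omega_{j+1}$ lie in $\Omega_j$, and

$$\hat\xi=\xi+\frac{Ght}{2\sigma^2}\,\rho\,W_1,\qquad W_1=(1-\tfrac\rho2)A+\tfrac\rho2W. \tag{5}$$

Eventually $|A|,|W|\le1.06$ for $t\le t_\circ$, by Lemma 1(ii). On $\Omega_0^+$, equations (2) and (4) then give

$$A\ge\frac{8-\frac14\cdot\frac53\cdot1.06}{8.25}-o(1)>0.9 .$$

Take a state in $\Omega_1^+$. For $\rho\le0.9$ we have $W_1\ge0.55\cdot0.9-0.45\cdot1.06>0$. The intermediate state is then in $\Omega_0^+$, so $W_2\ge-1.06\,\theta$. For $\rho>0.9$ we still have $W_2\ge-1.06$. By (2),

$$W\ge-1.06\,(0.55+0.19)-o(1)>-0.8 .$$

Hence $W_1>0$ for every $\rho$, and all intermediate states of $\Omega_{j+1}^+$ lie in $\Omega_j^+$.

Let $D_j$ be the supremum of $\|(A-1,W-1)\|$ on $\Omega_j^+$. Since both kernels integrate to one, Lemma 1(i) gives $D_{j+1}\le\frac45D_j+o(1)$, uniformly in $j$. The negative side is symmetric. As $N\to\infty$,

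$$(A,W)\to\pm(1,1)\quad\text{uniformly on }\Omega^\pm_{N-1}. \tag{6}$$

*Step 3 (the fold).* At time $t_\circ$, consider the segment $Z=\xi\omega/|\omega|^2$ with $|\xi|\le\sqrt L$. It lies in $\Omega_N$. By (6) and continuity, it contains points $\xi_1<\xi_2$ with

$$W(\xi_1)=-\tfrac12,\qquad W(\xi_2)=\tfrac12 .$$

Pass to a subsequence on which $A(\xi_1)\to\alpha$. At time $t_\circ$ the prefactor in (5) is $GL/2$, which dominates $\sqrt L$. By (6), at $\xi_1$ we therefore have

$$W_2(\rho)\to\operatorname{sign}\big((2-\rho)\alpha-\rho/2\big)\quad\text{for almost every }\rho .$$

This sign is $+1$ below some $\rho_0\in[0,1]$ and $-1$ above it. By bounded convergence, the second equation in (2) gives $-\frac12=2\rho_0^2-1$. So $\rho_0=\frac12$, and hence $\alpha=\frac16$.

It follows that $\int(4-6\rho)W_2\,d\rho\to\frac32$. The first equation in (2) now yields

$$8V(\xi_1)\to\tfrac{33}4\cdot\tfrac16-\tfrac14\cdot\tfrac32=1 .$$

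The same argument with signs reversed gives $8V(\xi_2)\to-1$ along a further subsequence. But $\xi_1<\xi_2$, so (4) gives $V(\xi_1)\le V(\xi_2)+o(1)$. This is a contradiction. □

## D COEFFICIENTS AND STRUCTURE INVARIANTS

**Proof of Theorem 2.** For $k\in\mathbb Z^{3n}$, let $\hat q(k)=\mathbb E\,e^{2\pi ik\cdot f_0}$, and let $|k|_0$ count the nonzero entries of $k$. Translation invariance gives $\hat q(k)=0$ unless $\sum_jk_j=0$ in $\mathbb Z^3$.

*Step 1 (Fourier modes determine coefficients).* Put $S(z)=\sin(\pi z)/(\pi z)$. By (1), the $k$th Fourier coefficient of $p_t$ is $\hat q(k)\prod_lS(k_lt)$. That of $J_t$ is obtained by applying $P$ to the vector with entries

$$\hat q(k)\,\frac{S'(k_lt)}{2\pi i}\prod_{l'\ne l}S(k_{l'}t).$$

For a nonzero integer $\kappa$, we have $S(\kappa(1-\tau))=(-1)^{\kappa+1}\tau+O(\tau^2)$. At $t=1$, mode $k$ therefore vanishes to order at least $|k|_0$ in $p_t$ and at least $|k|_0-1$ in $J_t$. Termwise differentiation is valid because $q$ is smooth.

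Consequently $p_1=1$, and the fields $\partial_t^jv_\star(\cdot,1)$ with $j\le m$ depend only on modes with $|k|_0\le m+1$. So do the coefficients $c_j=\frac{(-1)^j}{(j+1)!}\mathrm D_t^jv_\star(\cdot,1)$, which are polynomials in those fields and their spatial derivatives.

*Step 2 (coefficients determine Fourier modes).* The unprojected flux satisfies the continuity equation for $p_t$. The part removed by $P$ points along global translations and is invariant under them, so its divergence is zero. Hence the flow of $v_\star$ carries $p_1$ to $p_{1-\tau}$, and

$$\hat q(k)\prod_lS(k_l(1-\tau))=\int_{\mathbb T^{3n}}e^{2\pi ik\cdot(f-\tau u_\star(f,1-\tau,1))}\,df .$$

The coefficient of $\tau^{|k|_0}$ on the left is $\pm\hat q(k)$. On the right it depends only on $c_0,\dots,c_{|k|_0-1}$.

*Step 3 (modes and invariants).* Expand a structure invariant as a sum over tuples of atoms. Call the sub-sum over distinct atoms its *reduced form*. This is zero if the composition has too few atoms.

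Otherwise, place the $k_i$ on distinct atoms of the prescribed species, and place zero on the rest. The resulting vector $k$ has the same weight as the invariant. The reduced form equals $\hat q(k)$ times a positive factor independent of $X$. Every $k$ with $\sum_jk_j=0$ arises in this way.

Group tuples by which atoms coincide. This writes each invariant as its reduced form plus reduced forms of shorter lists, obtained by adding some of the $k_i$ together. Such addition never increases weight. By induction on $N$, the invariants and the reduced forms of weight at most $m+1$ determine each other. This proves (i).

*Step 4 (low orders).* Every axis used by an invariant carries at least two nonzero entries. There are thus no modes of weight one, and $S'(0)=0$, so $c_0=0$. Weight two gives exactly the axial intensities. An invariant of weight at most three uses at most one axis, and so depends only on each species' projection to that axis. This proves (ii) and (iii).

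For (iv), Fourier inversion of the invariants of weight at most four gives the following multisets, with species labels:

- the first-axis triples $(x^1_{j'}-x^1_j,\ x^1_{j''}-x^1_j)$;
- the planar differences $(x^1_{j'}-x^1_j,\ x^\beta_{j'}-x^\beta_j)$, for $\beta=2,3$.

Any crystal with these data has distinct first-axis differences. Choosing one nonzero difference singles out a pair $(j,j')$. The triples then give the species and first coordinate of every atom relative to atom $j$. The planar differences attach to each first coordinate a unique second and third coordinate. □

## E POINT ATOMS

**Proof of Theorem 3.** Fix $\pi$ and an axis, and put $t=1-\tau$. The points $\eta_j$ cut the circle into gaps $g_1,\dots,g_n$. Let $\ell_i\in\mathbb R^n$ be their mean-zero lift when the circle is opened at gap $i$.

A translation $c$ is compatible with $f_t=f$ exactly when the arc of length $\tau$ centred opposite $c$ lies inside a gap. If that gap is $i$, then $PU=\ell_i/t$ on this axis. For $\tau<\min_ig_i$, these translations have measure $g_i-\tau$. Their total measure is $1-n\tau$, independently of $\pi$.

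We need two identities. First, $\sum_ig_i\ell_i=0$. Indeed, this sum is the average of $P\,\mathrm{Log}_c(\eta)$ over uniform $c$, and each $\mathrm{Log}_c(\eta_j)$ has mean zero.

Second, $\ell_{i,j}-\ell_{i,j'}$ equals $\{\eta_j-\eta_{j'}\}$, minus one if gap $i$ lies on the positive arc from $\eta_{j'}$ to $\eta_j$. As $j'\ne j$ varies, this arc contains $1,\dots,n-1$ gaps. Summing over $i,j'$ and dividing by $n$ gives

$$\sum_i\ell_{i,j}=\sum_{j'\ne j}\big(\{\eta_j-\eta_{j'}\}-\tfrac12\big).$$

Near a regular $(f,1)$, we conclude that

$$p_t=\frac{(1-n\tau)^3}{(1-\tau)^{3n}},\qquad v_\star=-\frac{\tau}{(1-\tau)(1-n\tau)}\,B. \tag{7}$$

Locally $B$ is affine with derivative $nP$, and $PB=B$. Along the reverse flow, $B$ is therefore multiplied by the scalar $\beta(\tau)$ solving

$$\frac{\beta'}{\beta}=\frac{n\tau}{(1-\tau)(1-n\tau)},\qquad\beta(0)=1 .$$

Thus $\beta^{n-1}=(1-\tau)^n/(1-n\tau)$, and the trajectory is $f+\frac{\beta-1}{n}B(f)$. Since $\beta=1+\frac n2\tau^2+O(\tau^3)$, both claims follow. □

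## F THE ONE-STEP MATCH RATE

**Proof of Theorem 4.** If the fixed points are continuous, Theorem 1(ii) gives $h<C_X\sigma^2$. So $h\to0$ in both cases.

*Step 1 (the limiting sampler).* Fix a regular $f$. The functions $p_t$ and $J_t$ are the Gaussian convolutions of their $\sigma=0$ versions. Split those versions using a smooth spatial cutoff that equals one near $f$ and is supported where (7) holds.

The inner part is smooth for $t$ near $1$, so its convolutions converge in $C^2$. By (1), the outer part and its first two time derivatives are distributions of order at most two, bounded uniformly in $t$. Their contribution near $f$ vanishes in $C^2$, because all derivatives of the Gaussian tend to zero away from the origin.

Hence $v_\star$ converges to (7) in $C^2$ on a fixed neighbourhood of $(f,1)$. By Proposition 1, the sampler's output converges to $\Phi(f)=f+\frac12B(f)$. The set of matching configurations is closed. By Fatou's lemma, $\limsup\mathrm{MR}_\delta$ is at most the match rate of $\Phi$.

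*Step 2 (any composition).* By (3), on $[0,1)^{3n}$ the map $\Phi$ consists of affine pieces with linear part $I+\frac n2P$, whose determinant exceeds one. The number of pieces and the size of their images are bounded in terms of $n$. After reduction modulo one, $\Phi(f)$ therefore has density at most some $C_n$.

*Step 3 (distinct species).* Now $\pi$ is the identity and the three axes are independent. On one axis, a configuration modulo translation is described by one of $(n-1)!$ cyclic orders together with its gaps. The uniform law is Lebesgue measure in $n-1$ of those gaps.

By (3), $B$ increases by $ng_i-1$ between the two atoms bounding gap $i$. So $\Phi$ replaces $g_i$ by

$$g_i'=(1+\tfrac n2)g_i-\tfrac12 .$$

This maps the gap simplex bijectively onto $\{g_i'>-\frac12,\ \sum g_i'=1\}$, with Jacobian $(1+n/2)^{n-1}$.

Consider an output whose displacements $d_j$ from a translate of $X$ satisfy $|d_j|\le\delta<\frac14$. In a given cyclic order $j_1,\dots,j_n$, its preimages correspond to

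$$g_i'=d_{j_{i+1}}-d_{j_i}+m_i,\qquad m_i\in\mathbb Z,\qquad \sum_im_i=1 .$$

The condition $g_i'>-\frac12$ is equivalent to $m_i\ge0$, which leaves $n$ solutions. There are thus $n!$ preimages in all, and the output density on the matching set is $n!/(1+n/2)^{n-1}$ per axis. This is at most one, by the AM–GM inequality applied to $2,3,\dots,n$. □
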